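# Exact Local Minimizers of $l_0$ Penalized Criteria: PLS-Complete in the Worst Case, Polynomial Time under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria with an $l_0$ penalty are usually minimized by stepwise selection or coordinate descent. These methods aim at a point where no single variable can be profitably added or removed. They are known to converge, but the cost of reaching such a point has remained open. We show that the task is PLS-complete, even for almost orthonormal designs, and that stepwise selection can need exponentially many steps. We then show that the noise in the Gaussian linear model removes this difficulty. For every design and every mean vector, a randomized algorithm finds an exact local solution for the observed response. Its expected running time is polynomial in the dimensions and in the ratio of the penalty to the noise variance. A related guarantee, with no dependence on the true covariance, is proved for sparse inverse covariance estimation.

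## I. Introduction

Adding and deleting one parameter at a time is among the oldest ways to select a regression model [1] or a Gaussian graphical model [2]. The search is commonly driven by a measure of fit plus a multiple of the number of parameters, that is, by an $l_0$ penalized criterion. Global minimization is NP-hard [3], [4], so fast solvers settle for a local solution [5], [6].

The topological notion of a local minimizer is too weak here, since every least squares fit on every support satisfies it [7]. The useful notion is that of a **coordinate-wise (CW) minimizer**, which no change of a single parameter can improve [5], [8]. Stepwise selection asks for slightly more, because it refits after each change.

The known guarantees do not say how hard these points are to find. Miller [9] proved that stepwise regression terminates. Hazimeh and Mazumder [5] proved that the support in their coordinate descent method settles after finitely many iterations. Marjanovic and Hero [6] proved convergence of coordinate descent for the $l_0$ penalized Gaussian log-likelihood, under two assumptions on the iterates. None of these results gives a polynomial bound. The iteration bounds in [10], [11] concern damped updates, whose fixed points need not be CW minimizers. Approximate local solutions are easy to obtain by ignoring small improvements [12], but they need not satisfy the stopping rule of the exact methods.

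This paper determines the complexity of the exact problem in the worst case and under the Gaussian model.

1. In the worst case, the regression problem is complete for the class PLS of local search problems [13]. The inverse covariance problem is PLS-hard.
2. If the response contains Gaussian noise, an exact stepwise optimal model can be found in expected polynomial time. Nothing is assumed about the design, the sparsity or the signal strength.
3. For Gaussian data with at least as many samples as variables, a CW minimizer of the penalized log-likelihood can be found with high probability from polynomially many convex fits.

The second result is the main one. It is a form of smoothed analysis [14] in which only the response is random. The difficulty is that there are exponentially many test statistics, and the search chooses among them after seeing the noise. Isolation lemmas give a margin at the *global* optimum [15], but not at the point where a local search halts. Even for Max-Cut with all weights perturbed, the bounds known to us are polynomial on complete graphs [16] and quasi-polynomial on general graphs [17], [18]. With larger neighbourhoods, ordinary local search can take superpolynomial smoothed time [19].

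Our algorithm runs the search while the data travel along a Brownian path that ends at the observed response. Perturbing the data during a search is a known heuristic [20], [21]. The closest earlier idea that we know is that of Devroye, Lugosi and Neu [22], who show that the global leader among experts perturbed by random walks seldom changes. We prove a bound of this kind for a local search and turn it into an exact algorithm for the given data. As a by-product, local optima of binary linear problems with Gaussian perturbations can be found in expected polynomial time.

Section II fixes notation, and Section III states the problem and its worst-case complexity. Section IV develops the algorithm, which is analysed in Section V. Section VI treats inverse covariance estimation, and Section VII concludes. Proofs are in the appendices.

## II. Notation

The design $X\in\mathbb R^{n\times p}$ has columns $x_j$ and rank $r\ge1$. For $S\subseteq\{1,\dots,p\}$, $P_S$ is the orthogonal projector onto the span of $\{x_j:j\in S\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_0$ for the number of non-zero entries. The letter $g$ denotes a standard Gaussian vector. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

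Hardness results refer to rational inputs written in binary. Algorithms for Gaussian data use exact real arithmetic and can sample uniform and Gaussian variables.

## III. The Local $l_0$ Penalized Problem

For $\lambda>0$, the regression criterion and the score of a model $S$ are

$$\mathcal L(\beta;y)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_0,\tag{1}$$

$$f_S(y)=\tfrac12\|(I-P_S)y\|^2+\lambda|S|.\tag{2}$$

A vector $\beta$ is a *CW minimizer* if no change of one coordinate decreases (1). A model is *stepwise optimal* if no addition or deletion of one index decreases (2).

The least squares fit $\beta$ on a stepwise optimal $S$ is a CW minimizer. Its support is exactly $S$, since otherwise a deletion would gain $\lambda$. If $\beta'$ differs from it in one coordinate and has support $S'$, then $\mathcal L(\beta';y)\ge f_{S'}(y)\ge f_S(y)=\mathcal L(\beta;y)$.

For a sample covariance $C\succ0$, the criterion for a precision matrix $\Omega\succ0$ is

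$$\mathcal L(\Omega;C)=\mathcal L_0(\Omega;C)+\lambda\|\Omega\|_0,\qquad \mathcal L_0(\Omega;C)=-\log\det\Omega+\operatorname{tr}(C\Omega).\tag{3}$$

Here a coordinate is a diagonal entry or a symmetric pair of off-diagonal entries.

**Theorem 1.** The following hold even if $\|X^TX-I\|$ and $\|C-I\|$ are required to be below any fixed positive constant.

(a) Finding a CW minimizer of (1) and finding a stepwise optimal model are both PLS-complete.

(b) For every $p=4k+1$ there is an instance of polynomial bit length with the following property. Every sequence of improving additions and deletions from the empty model to a stepwise optimal model has length at least $2^k$.

(c) Finding the support of a CW minimizer of (3) is PLS-hard.

*Proof.* See Appendix B.

Good conditioning therefore does not make the problem easy. We turn to the statistical model

$$y\sim\mathcal N(\mu,\sigma^2I),\tag{4}$$

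in which $\mu$ is arbitrary and unknown.

## IV. Algorithm Development

### A. The Margin of a Model

Projecting $y$ onto the column space of $X$ changes all scores by the same amount. We therefore work in that space, identified with $\mathbb R^r$, where (4) still holds. Adding a linearly dependent column never helps. So we restrict attention to the family $\mathcal M$ of models with independent columns, and to moves within it.

Let $u_{S,j}$ be the unit vector along $(I-P_{S\setminus j})x_j$, and put $\tau=\sqrt{2\lambda}$. For any response $z$,

$$f_{S\cup j}(z)-f_{S\setminus j}(z)=\tfrac12\big(\tau^2-(u_{S,j}^Tz)^2\big).\tag{5}$$

Define the *slack* of a deletion as $|u_{S,j}^Tz|-\tau$, and that of an addition as $\tau-|u_{S,j}^Tz|$. The *margin* $m_S(z)$ is the smallest slack. Let $\mathcal A(S,z)$ be the model reached by a move that attains it. Then $S$ is stepwise optimal at $z$ exactly when $m_S(z)\ge0$.

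Let $S_0$ index a basis of the column space, so that $f_{S_0}\equiv\lambda r$. For regression the algorithm uses the constants

$$\gamma=\tau/2,\qquad B=\lambda r,\qquad \ell=p.\tag{6}$$

### B. Moving the Data

We first give the idea informally. Let $z$ take random steps of size $\eta$ while the search keeps up with it. Whenever the margin is close to zero, the next step has a constant chance of offering a gain of order $\gamma\eta$. Since $z$ is a martingale, it hardly raises the score in expectation. Only about $B/(\gamma\eta)$ such occasions can therefore occur. A walk needs order $\eta^{-2}$ steps to cover a fixed distance, so for small $\eta$ the current model is an exact solution most of the time.

To use this at the observed $y$, we generate the walk backwards from $y$ for a random length of time. If the walk is short compared with the noise, its starting point reveals little about where it will end. Finally, we take long steps when the margin is large. This reduces the cost from order $\eta^{-2}$ to nearly $\eta^{-1}$, which is what makes the expected time polynomial.

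### C. The Algorithm

Put $\rho=\min\{\gamma,\sigma/\sqrt r\}$ and $Q=B/(\gamma\rho)$. A trial at level $k\ge1$ uses

$$\eta=2^{-k}\rho,\qquad K^2=32(r+k+2),\qquad N=k\big\lceil 32K^2(k+2)2^kQ\big\rceil.\tag{7}$$

---

**Trial at level $k$**

1. Draw $t^*$ uniformly from $[0,\rho^2]$. Let $V$ be an independent standard Brownian motion in $\mathbb R^r$, and define $z(t)=y+V(t^*-t)/K$ for $0\le t\le t^*$.
2. Set $t=0$ and $S=S_0$.
3. Make at most $N$ *passes*. In each, put $z=z(t)$ and $d=m_S(z)+2\eta$, and apply the first rule that fits.
   - (i) *Reset.* If $f_S(z)>2B$, set $S=S_0$. Give up if also $f_{S_0}(z)>B$.
   - (ii) *Move.* If $d\le\eta$, set $S=\mathcal A(S,z)$.
   - (iii) *Advance.* If $t+d^2\le t^*$, increase $t$ by $d^2$.
   - (iv) Otherwise return $S$.

**Brownian Stepwise Search**

1. For $k=1,\dots,\ell$, run $k$ independent trials at level $k$. Stop as soon as a trial returns a model with $m_S(y)\ge0$.
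2. If all trials fail, start from $S_0$ and apply $\mathcal A(\cdot,y)$ until $m_S(y)\ge0$. Each of these moves also counts as a pass.

---

*Remark 1.* The path is sampled only where it is needed. We have $z(0)\sim\mathcal N(y,t^*K^{-2}I)$. In rule (iii), with $\theta=d^2/(t^*-t)$, the next point is $z+\theta(y-z)+\sqrt{1-\theta}\,(d/K)g$. A pass thus costs polynomially many operations in $n$ and $p$.

*Remark 2.* A lower bound on $\sigma$ may be used in its place, in both the algorithm and the bounds. A trial may also be warm-started at any model in $\mathcal M$ computed from $z(0)$. Neither change affects the proofs.

## V. Complexity Analysis

The analysis uses only four properties. Let $\mathcal M$ be any set of at most $2^\ell$ models, where $\ell\ge1$ is an integer. Suppose we have measurable scores $f_S:\mathbb R^r\to[0,\infty)$, real-valued margins $m_S$, a move map $\mathcal A$ and a default model $S_0$. Let $\gamma>0$ and $B\ge\gamma^2$, and define $\rho$ and $Q$ as above.

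**(A1)** Each $m_S$ is 1-Lipschitz. For every $S$ and $z$ there is a unit vector $u$ such that
$$m_S(z+v)+2\gamma\le|m_S(z)+2\gamma+u^Tv|\quad\text{for all }v.$$

**(A2)** If $m_S(z)<0$, then $f_{\mathcal A(S,z)}(z)\le f_S(z)-\gamma|m_S(z)|$.

**(A3)** $\mathbb E f_S(z+sg)\le f_S(z)+rs^2/2$ for all $S$, $z$ and $s$.

**(A4)** With probability at least $1-2^{-\ell}$ over $y$, we have $f_{S_0}\le B$ on the ball of radius $\rho$ about $y$.

**Theorem 2.** Suppose $y\sim\mathcal N(\mu,\sigma^2I_r)$ and (A1)–(A4) hold. The search always ends with a model satisfying $m_S(y)\ge0$. The expected number of passes, over $y$ and the algorithm's randomness, is
$$O\big(\ell^6(r+\ell)^2Q^2\big).$$
For every $\delta\in(0,1)$, the number of passes is $\tilde O(r^2Q^2/\delta)$ with probability at least $1-\delta$.

*Proof.* See Appendix B.

The proof has two main parts. Proposition 1 runs a trial forwards from an arbitrary fixed point and bounds its length by a potential function. Proposition 2 transfers that bound to paths that end at the observed data. Summing over the levels then gives the theorem.

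Regression satisfies the four assumptions with the constants (6). This gives the main result.

**Theorem 3.** Let $X$, $\mu$ and $\lambda>0$ be arbitrary, and let $y$ follow (4). The search returns a stepwise optimal model for $y$, and hence a CW minimizer of (1). The expected number of passes is
$$O\big(p^{11}(1+\lambda/\sigma^2)\big).$$
With probability at least $1-\delta$, the number of passes is $\tilde O\big(r^5(1+\lambda/\sigma^2)/\delta\big)$. The implied constants are absolute.

*Proof.* See Appendix B.

*Remark 3.* For Mallows' $C_p$, and for BIC and the risk inflation criterion with known variance, $\lambda/\sigma^2$ equals $1$, $\frac12\log n$ and $\log p$, respectively. The running time is then polynomial in $n$ and $p$ alone. The case $p>n$ is included. We have not tried to optimize the exponents.

Theorem 2 also applies outside regression.

**Corollary 1.** Let $\mathcal M\subseteq\{-1,1\}^r$ have a known element. Suppose each $x\in\mathcal M$ has a non-empty list of neighbours in $\mathcal M\setminus\{x\}$, computable in polynomial time. If $y\sim\mathcal N(\mu,\sigma^2I)$ with $\|\mu\|_\infty\le1$ and $\sigma\le1$, then an exact local maximizer of $x^Ty$ can be found in an expected $O(r^{11}/\sigma^2)$ passes.

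*Proof.* See Appendix B.

With one coordinate per edge, this covers local Max-Cut on every graph, where a move may flip any fixed number of vertices. It does not supersede [16]–[18], which analyse unmodified local search and allow more general perturbations.

## VI. Inverse Covariance Estimation

Let $Y\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows, with $n\ge p$, and put $C=Y^TY/n$. A *fit* is the minimizer of $\mathcal L_0(\cdot;C)$ among positive definite matrices with a prescribed set of off-diagonal zeros. Computing it is the convex covariance selection problem of [2], which we count as one oracle call. Given a fit, an improving coordinate change can be found, or ruled out, by the closed-form single-entry minimizers of [6].

Additive perturbations would have to be scaled by the unknown $\Sigma$, so we mix the rows of $Y$ instead. Let $H_0,H_1,\dots$ be independent symmetric $n\times n$ matrices, with independent uniform signs on and above the diagonal. For $\eta\le1/(2n)$, set

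$$A_0=I,\qquad A_{t+1}=(I+\eta H_t)^{1/2}A_t.$$

---

**Row-Mixing Coordinate Search**

1. Draw $t^*$ uniformly from $\{0,\dots,T-1\}$. Put $Y_0=A_{t^*}^{-1}Y$, $Y_t=A_tY_0$ and $C_t=Y_t^TY_t/n$. Set $\Omega_0=C_0^{-1}$.
2. For $t=0,\dots,t^*-1$:
   - (i) If $\Omega_t$ is a CW minimizer for $C_t$, put $\Omega_t'=\Omega_t$. Otherwise obtain $\Omega_t'$ by an improving coordinate change, chosen by a fixed rule.
   - (ii) Of $\Omega_t$ and $\Omega_t'$, take the one with the smaller $\mathcal L(\cdot;C_{t+1})$. Let $\Omega_{t+1}$ be the fit for $C_{t+1}$ on its support.
3. Return $\Omega_{t^*}$.

---

By construction $C_{t^*}=C$.

**Theorem 4.** Let $0<\lambda\le1$ and $\delta\in(0,1)$, and take
$$\eta=\frac{\lambda\delta^3}{70n^2p^3},\qquad T=\Big\lceil\frac{30p^2}{\eta\delta}\Big\rceil .$$
For every $\Sigma\succ0$, the output is a CW minimizer of (3) with probability at least $1-\delta$. The algorithm computes $O(n^2p^5/(\lambda\delta^4))$ fits.

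*Proof.* See Appendix B.

## VII. Conclusion

Exact local solutions of $l_0$ penalized regression are as hard to find as those of any problem in PLS. Under the Gaussian linear model they can nevertheless be found in expected polynomial time, for every design. A similar contrast holds for the penalized Gaussian log-likelihood when $n\ge p$.

The positive results are computational. They do not say which local solution is returned or how well it estimates the truth. They also leave open the running time of unmodified stepwise selection under noise, swap moves on arbitrary designs, and the covariance problem with $n<p$.

## Appendix A

This appendix collects the standard facts used in the proofs.

*Brownian maximum.* For standard Brownian motion $V$ in $\mathbb R^r$, Doob's inequality for the submartingale $\exp(\|V(s)\|^2/(4T))$ gives

$$\mathbb P\Big(\max_{s\le T}\|V(s)\|^2>cT\Big)\le2^{r/2}e^{-c/4}.\tag{8}$$

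*Gaussian envelope.* Let $\varphi$ be the density of $\mathcal N(\mu,\sigma^2I_r)$, and put $\bar\varphi(z)=\sup_{\|v\|\le\rho}\varphi(z+v)$. We have $\|x+v\|^2\ge\frac r{r+1}\|x\|^2-r\|v\|^2$. Hence, for $\rho\le\sigma/\sqrt r$,

$$\int\bar\varphi\le(1+1/r)^{r/2}e^{r\rho^2/(2\sigma^2)}\le e.\tag{9}$$

*Khintchine's inequality* [23]. For independent uniform signs $\varepsilon_i$,

$$\mathbb E\Big|\sum_i\varepsilon_ia_i\Big|\ge\|a\|/\sqrt2.\tag{10}$$

*Determinants.* Put $\chi(x)=x-\log(1+x)$. Then $0\le\chi(x)\le x^2$ for $|x|\le\frac12$. So, for symmetric $E$ with $\|E\|_F\le\frac12$,

$$\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2.\tag{11}$$

Let $\Omega$ be a fit for $C$. By stationarity, $R=\Omega^{-1}$ agrees with $C$ on the support of $\Omega$, which includes the diagonal. Adding $\alpha$ to the entries $ij$ and $ji$, with $i\ne j$, multiplies $\det\Omega$ by $(1+\alpha R_{ij})^2-\alpha^2R_{ii}R_{jj}$ (see, e.g., [6]). Put $s=\sqrt{C_{ii}C_{jj}}$, $a=\alpha s$, $\bar R=R_{ij}/s$ and $\bar C=C_{ij}/s$. Then $|\bar R|,|\bar C|\le1$, and $\mathcal L_0$ changes by

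$$\chi\big(a(\bar R+1)\big)+\chi\big(a(\bar R-1)\big)+2a(\bar C-\bar R).\tag{12}$$

For small $a$, the first two terms sum to $a^2(1+\bar R^2)+O(|a|^3)$.

## Appendix B

**Proof of Theorem 1.** Let $b$ be an integer vector and $J$ a symmetric integer matrix with zero diagonal. Define

$$F(S)=\sum_{j\in S}b_j-\sum_{\substack{i,j\in S\\ i<j}}J_{ij},\qquad h_j(S)=F(S\cup j)-F(S\setminus j)=b_j-\sum_{i\in S}J_{ij}.$$

Call $F$ *strict* if no $h_j(S)$ is zero. In that case $S$ is a local maximizer exactly when $h_j(S)>0$ for $j\in S$ and $h_j(S)<0$ for $j\notin S$.

Local Max-Cut with integer weights is PLS-complete [24]. The function $2\,\mathrm{cut}(S)+|S|$ is strict, and its local maximizers are locally maximal cuts. So it is PLS-hard to find a local maximizer of a strict $F$.

In this proof, $O(\cdot)$ hides factors polynomial in $p$ and in the largest absolute coefficient of $F$. A sufficiently small rational $\epsilon>0$ can therefore be chosen with polynomially many bits.

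*(a)* Take $X=I+\frac\epsilon2J$, $y=X^{-1}(\mathbf 1+\epsilon b)$ and $\lambda=\frac12$. Then $X^TX=I+\epsilon J+O(\epsilon^2)$ and $X^Ty=\mathbf 1+\epsilon b$. By a Neumann series, the least squares fit $\beta$ on $S$ satisfies

$$\beta_j=1+\epsilon h_j(S)+O(\epsilon^2)\quad(j\in S),$$
$$x_j^T(y-X\beta)=1+\epsilon h_j(S)+O(\epsilon^2)\quad(j\notin S).$$

Consequently

$$f_S(y)=\tfrac12\|y\|^2-\epsilon F(S)+O(\epsilon^2).\tag{13}$$

A CW minimizer is the least squares fit on its support $S$. Setting $\beta_j=0$ for $j\in S$ changes (1) by $\epsilon h_j(S)+O(\epsilon^2)$. Setting $\beta_j=1$ for $j\notin S$ changes it by $-\epsilon h_j(S)+O(\epsilon^2)$. Neither change can be negative, and $|h_j(S)|\ge1$. So $S$ is a local maximizer of $F$, and finding a CW minimizer is PLS-hard.

By Section III, that task reduces to finding a stepwise optimal model. The latter is in PLS, because (2) is a rational number computable in polynomial time.

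*(b)* By (13), the improving stepwise moves are exactly the moves that increase $F$. We build $F$ by a reset-and-repeat construction, in the style of the counters for symmetric networks in [25].

Identify sets with vectors $x\in\{0,1\}^q$, and let $|x|$ be the number of ones. Suppose $F$ is strict, and that every maximal improving path from $\mathbf 0$ ends at $\mathbf 1$ after at least $L$ steps. The function $F(x)=x_1$ has this property with $q=L=1$. Put $M=3\max_{j,x}|h_j(x)|+3$ and $D=Mq+3$. With four new binary variables, define

$$\begin{aligned}F'={}&3F(x)+c_1\big(1-2(q-|x|)\big)+c_2\big(D(2c_1-1)-M|x|\big)\\&+c_3\big(2c_2-1-2|x|\big)+c_4\big(D(2c_3-1)+M|x|\big).\end{aligned}$$

The change in $F'$ from switching one variable on is never zero. Its sign is as follows.

| Variable | Change | Positive exactly when |
|---|---|---|
| $c_1$ | $1-2(q-\lvert x\rvert)+2Dc_2$ | $x=\mathbf 1$ or $c_2=1$ |
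| $c_2$ | $D(2c_1-1)-M\lvert x\rvert+2c_3$ | $c_1=1$ |
| $c_3$ | $2c_2-1-2\lvert x\rvert+2Dc_4$ | $c_4=1$, or both $c_2=1$ and $x=\mathbf 0$ |
| $c_4$ | $D(2c_3-1)+M\lvert x\rvert$ | $c_3=1$ |
| $x_j$ | $3h_j(x)+2c_1-2c_3+M(c_4-c_2)$ | $c_4>c_2$, or both $c_4=c_2$ and $h_j(x)>0$ |

Every maximal improving path from the origin therefore has five stages:

1. $x$ follows an improving path of $F$ to $\mathbf 1$.
2. $c_1$ and then $c_2$ switch on.
3. $x$ returns to $\mathbf 0$.
4. $c_3$ and then $c_4$ switch on.
5. $x$ again follows an improving path of $F$ to $\mathbf 1$.

So $F'$ has the same property with $q+4$ variables and length at least $2L$. Each repetition multiplies $\max|h_j|$ by at most a constant times $q$. After $k$ repetitions the bit length is still polynomial.

*(c)* Replace $F(S)$ by $2pF(S)-\binom{|S|}2$. This keeps the sign of every $h_j(S)$ and makes every off-diagonal $J_{ij}$ non-zero. Index $C$ by $0,\dots,p$, give it unit diagonal, and set

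$$C_{ij}=\epsilon J_{ij}\quad(i,j\ge1,\ i\ne j),\qquad C_{0j}=\epsilon^2(1+\epsilon b_j),\qquad 2\lambda=\epsilon^4.$$

Let $\Omega$ be a CW minimizer and $R=\Omega^{-1}$. By stationarity and convexity, $\Omega$ is the fit on its support. So the eigenvalues $\nu_i$ of $C^{1/2}\Omega C^{1/2}$ satisfy

$$\sum_i\chi(\nu_i-1)=\mathcal L_0(\Omega;C)-\mathcal L_0(C^{-1};C)\le\mathcal L_0(I;C)-\mathcal L_0(C^{-1};C)=O(\epsilon^2).$$

Thus $\Omega=I+O(\epsilon)$ and $R=2I-\Omega+O(\epsilon^2)$.

Suppose $\Omega_{ij}=0$ for some $i,j\ge1$. Then $R_{ij}=O(\epsilon^2)$. By (12), the change $\alpha=-\epsilon J_{ij}$ alters (3) by $-\epsilon^2J_{ij}^2+O(\epsilon^3)<0$, a contradiction. Hence $R$ and $C$ agree on the block indexed by $1,\dots,p$.

Let $S=\{j\ge1:\Omega_{0j}\ne0\}$ and $\beta=-\Omega_{S0}/\Omega_{00}$. Column $0$ of $R\Omega=I$ gives $R_{j0}=C_{jS}\beta$ for $j\ge1$, and $\Omega_{00}(1-C_{0S}\beta)=1$. Since $R_{S0}=C_{S0}$, we obtain $\Omega_{00}=1+O(\epsilon^4)$ and

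$$\beta_j=\epsilon^2+\epsilon^3h_j(S)+O(\epsilon^4)\quad(j\in S),$$
$$C_{0j}-R_{0j}=\epsilon^2+\epsilon^3h_j(S)+O(\epsilon^4)\quad(j\notin S).$$

By (12), deleting entry $0j$ for $j\in S$ changes (3) by $2\epsilon^5h_j(S)+O(\epsilon^6)$. Setting it to $-\epsilon^2$ for $j\notin S$ changes (3) by $-2\epsilon^5h_j(S)+O(\epsilon^6)$. Neither change is negative, so $S$ is a local maximizer of $F$. ∎

The proof of Theorem 2 needs one lemma and two propositions.

**Lemma 1.** Let $\omega(x)=\log\max\{|1+x|,e^{-1}\}$. If $\xi\sim\mathcal N(0,1)$ and $K^2\ge24$, then $\mathbb E\,\omega(\xi/K)\le-1/(4K^2)$.

*Proof.* Consider $\omega(x)+\omega(-x)$ for $x\ge0$.

- For $x\le\frac12$, it equals $\log(1-x^2)\le-x^2$.
- For $\frac12<x\le\sqrt2$, it equals $\log\max\{|1-x^2|,(1+x)/e\}\le0$.
- For $x>\sqrt2$, it equals $\log(x^2-1)\le x^2$.

In each case it is at most $-x^2+4x^4$. By symmetry of $\xi$,
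$$\mathbb E\,\omega(\xi/K)\le\tfrac12(-K^{-2}+12K^{-4})\le-1/(4K^2).\qquad∎$$

Call a trial *bad* if it exhausts its $N$ passes without returning or giving up, or if it returns with $d<4\eta$. This event is determined by $t^*$ and the path $z(\cdot)$.

**Proposition 1.** Fix $z_0\in\mathbb R^r$. Run a level $k$ trial on the path $z(t)=z_0+W(t)/K$, where $W$ is a standard Brownian motion independent of $t^*$. The trial is bad with probability at most
$$\epsilon_k=2^{-k}+16N4^{-k}.$$

*Proof.* Consider the process that follows rules (i)–(iv) with $\rho^2$ in place of $t^*$ and with no limit on the number of passes. It is independent of $t^*$, and the trial coincides with it until the trial ends. By the strong Markov property, its states $(S,z,t)$ form a Markov chain. An advance sends $z$ to $z+(d/K)g$ with a fresh $g$. Let $\nu$ be the number of transitions before the chain returns or gives up.

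Define $\psi(d)=\log(\min\{d,\rho\}/\eta)$ for $d>\eta$, and $\psi(d)=-1$ otherwise. Then $-1\le\psi\le k$. With $d=m_S(z)+2\eta$, put

$$\Phi(S,z,t)=\psi(d)+\frac{k+2}{\gamma\eta}\Big[\min\{f_S(z),2B\}+\tfrac12(\rho^2-t)\Big].\tag{14}$$

We claim that each transition lowers $\Phi$ by at least $1/(4K^2)$ in conditional expectation. Recall that $\eta\le\rho\le\gamma$ and $B\ge\gamma^2$.

*Case 1: a reset or a move.* A reset lowers the bracket in (14) by at least $B\ge\gamma\eta$. A move is made only when $f_S(z)\le2B$ and $m_S(z)\le-\eta$, so by (A2) it lowers the bracket by at least $\gamma\eta$. Since $\psi$ rises by at most $k+1$, $\Phi$ falls by at least $1$.

*Case 2: an advance.* Here $f_S(z)\le2B$ and $\eta<d\le\rho$. By (A3), the first term of the bracket rises in expectation by at most $rd^2/(2K^2)\le d^2/2$. The second term falls by $d^2/2$. So the bracket does not rise in expectation.

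Let $u$ be the vector in (A1), let $\xi=u^Tg$, and let $d'$ be the new value of $d$. By (A1) and the triangle inequality,

$$d'\le\big|d+(2\gamma-2\eta)+d\xi/K\big|-(2\gamma-2\eta)\le d\,|1+\xi/K|.$$

If $d'>\eta$, then $\psi(d')\le\psi(d)+\log|1+\xi/K|$. Otherwise $\psi(d')=-1\le\psi(d)-1$. In both situations $\psi(d')\le\psi(d)+\omega(\xi/K)$, and Lemma 1 proves the claim.

The values of $\Phi$ lie in an interval of length at most
$$k+1+\tfrac52(k+2)B/(\gamma\eta)\le4(k+2)2^kQ.$$
Summing the expected decreases gives $\mathbb E\nu\le16K^2(k+2)2^kQ$ from *every* starting state. By Markov's inequality, $\mathbb P(\nu\ge N/k)\le\frac12$ from every state. Applying this to $k$ successive blocks gives $\mathbb P(\nu\ge N)\le2^{-k}$. If $\nu<N$, the trial returns or gives up within its budget.

If the trial returns at the state $(S,z,t)$, then $t^*\in[t,t+d^2)$. Among the first $N$ states of the chain, those with $\eta<d<4\eta$ give intervals of total length at most $16N\eta^2$. Since $t^*$ is uniform on $[0,\rho^2]$ and independent of the chain, it falls in one of them with probability at most $16N\eta^2/\rho^2=16N4^{-k}$. ∎

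**Proposition 2.** Let $y\sim\mathcal N(\mu,\sigma^2I_r)$. The probability $\pi_k$ that none of $k$ independent level $k$ trials returns a model with $m_S(y)\ge0$ satisfies
$$\pi_k\le4e\,\epsilon_k+2^{-k}+2^{-\ell}.$$

*Proof.* For one trial, let $\mathcal B$ be the event that it is bad. Let $\mathcal G$ be the event

$$\|V(s)\|\le\tfrac K2\max\{\sqrt s,\eta\}\quad\text{for all }s\le\rho^2.$$

This event is independent of $y$. It holds if $\max_{s\le T}\|V(s)\|^2\le K^2T/8$ for each $T=2^i\eta^2$ with $0\le i\le2k$. By (8),

$$\mathbb P(\mathcal G^c)\le(2k+1)2^{r/2}e^{-(r+k+2)}\le\tfrac14.$$

Suppose $y$ satisfies the event in (A4), $\mathcal G$ holds, and $\mathcal B$ does not. The path stays within $\rho/2$ of $y$, so the trial does not give up. It therefore returns at a state with $d\ge4\eta$ and $t^*-t<d^2$. By $\mathcal G$, we have $\|z(t)-y\|\le d/2$. The Lipschitz property gives

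$$m_S(y)\ge(d-2\eta)-d/2\ge0,$$

so the trial succeeds.

It remains to control $\mathcal B\cap\mathcal G$. Put $W(t)=V(t^*-t)-V(t^*)$ for $t\le t^*$, and continue $W$ beyond $t^*$ with independent Brownian increments. By time reversal, $W$ is a standard Brownian motion independent of $(t^*,y)$. Moreover,

$$z(t)=z_0+W(t)/K,\qquad z_0=y-W(t^*)/K.$$

On $\mathcal G$ we have $\|W(t^*)/K\|\le\rho$. For fixed $(W,t^*)$, change the variable of integration from $y$ to $z_0$. Tonelli's theorem, Proposition 1 and (9) give

$$\begin{aligned}\mathbb P(\mathcal B\cap\mathcal G)&\le\mathbb E_{W,t^*}\int\mathbf 1\{\|W(t^*)\|\le K\rho\}\,\varphi\big(z_0+W(t^*)/K\big)\,\mathbf 1_{\mathcal B}(z_0,W,t^*)\,dz_0\\&\le\int\bar\varphi(z_0)\,\mathbb E_{W,t^*}\mathbf 1_{\mathcal B}(z_0,W,t^*)\,dz_0\;\le\; e\,\epsilon_k.\end{aligned}$$

By Markov's inequality, the set of $y$ with $\mathbb P(\mathcal B\cap\mathcal G\mid y)>\frac14$ has probability at most $4e\epsilon_k$. Take any other $y$ that satisfies the event in (A4). Each trial then succeeds with probability at least $\frac12$, so all $k$ fail with probability at most $2^{-k}$. ∎

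**Proof of Theorem 2.** By (A2), the final stage strictly decreases the score, so it ends within $2^\ell$ moves. Every output satisfies $m_S(y)\ge0$ by construction.

Note that $Q\ge1$. By (7), level $k$ costs at most $kN=O(k^3(r+k)Q\,2^k)$ passes. By Proposition 2,

$$\pi_k=O\big(k^2(r+k)Q\,2^{-k}\big)\qquad(k\le\ell).\tag{15}$$

Level $k\ge2$ is reached with probability at most $\pi_{k-1}$, and the final stage with probability at most $\pi_\ell$. The expected number of passes is therefore at most

$$\sum_{k=1}^{\ell}O\big(k^5(r+k)^2Q^2\big)+2^\ell\pi_\ell=O\big(\ell^6(r+\ell)^2Q^2\big).$$

For the tail bound, let $k$ be the least positive integer that makes the right side of (15) at most $\delta$. Then $2^k=\tilde O(rQ/\delta)$, and the levels up to $k$ cost $\tilde O(r^2Q^2/\delta)$ in total. If $k\le\ell$, the search has ended by then with probability at least $1-\delta$. If $k>\ell$, the same bound covers the entire search, including its final stage. ∎

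**Proof of Theorem 3.** We check the assumptions with the constants (6), for which $2\gamma=\tau$ and $B\ge\gamma^2$.

Each slack is 1-Lipschitz, and so is their minimum. Let $j$ attain the margin at $z$.

- If $j\in S$, take $u=\pm u_{S,j}$ with $u^Tz\ge0$. Then $m_S(z)+\tau=u^Tz$ and $m_S(z+v)+\tau\le|u^T(z+v)|$.
- If $j\notin S$, choose the sign so that $u^Tz\le0$. Then $m_S(z+v)\le\tau+u^T(z+v)=m_S(z)+u^Tv$.

Both cases give (A1). By (5), a move with negative slack $m$ gains $\frac12|m|(\tau+|u_{S,j}^Tz|)\ge\gamma|m|$, which is (A2). Next, $\mathbb Ef_S(z+sg)=f_S(z)+(r-|S|)s^2/2$, which gives (A3). Finally, $f_{S_0}\equiv B$ gives (A4).

Since $\gamma^2=\lambda/2$,

$$Q^2=2\lambda r^2\max\{2/\lambda,\ r/\sigma^2\}\le4r^3(1+\lambda/\sigma^2).$$

Theorem 2 with $r\le\ell=p$ completes the proof. ∎

**Proof of Corollary 1.** Take $f_x(z)=\frac12\|z-x\|^2$ and

$$m_x(z)=\min_{x'}\frac{(x-x')^Tz}{\|x-x'\|},$$

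where $x'$ ranges over the neighbours of $x$. Let $\mathcal A$ select a minimizing neighbour. Put $\gamma=1$, $B=18r$ and $\ell=r$.

For the minimizing $x'$, the vector $u=(x-x')/\|x-x'\|$ satisfies $m_x(z+v)\le m_x(z)+u^Tv$. Together with the Lipschitz property of a minimum, this gives (A1). An improving move gains $|m_x(z)|\,\|x-x'\|$, which gives (A2). Assumption (A3) holds with equality.

By (8), $\|y-\mu\|\le3\sqrt r$ with probability at least $1-2^{-r}$. In that case $\|z-x\|\le6\sqrt r$ whenever $\|z-y\|\le\rho$, which gives (A4). Now apply Theorem 2 with $Q=18r^{3/2}/\sigma$. ∎

The proof of Theorem 4 uses the fact that an improving change of a fit is either large or gains a definite amount.

**Lemma 2.** Let $\lambda\le1$ and let $\Omega$ be a fit for $C$. Suppose that adding $\alpha$ to coordinate $ij$ decreases (3). Then $i\ne j$, and either $|\alpha|\sqrt{C_{ii}C_{jj}}\ge\lambda/5$ or the decrease is at least $\lambda$.

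*Proof.* A change that keeps the support cannot improve a fit. So $i\ne j$ and the penalty changes by $\pm2\lambda$. Suppose $|a|<\lambda/5$ in the notation of (12). Then $\mathcal L_0$ changes by at most $4a^2+4|a|<\lambda$ in absolute value. The change must therefore be a deletion, and it gains more than $\lambda$. ∎

**Proof of Theorem 4.** We first fix $Y_0$ of full column rank and run the iteration for $T$ steps. Let $L_t=\mathcal L(\Omega_t;C_t)$, and let $I_t$ indicate that $\Omega_t$ is not a CW minimizer for $C_t$. Write $\mathbb E_t$ for expectation given $H_0,\dots,H_{t-1}$.

The increment $C_{t+1}-C_t=\eta Y_t^TH_tY_t/n$ has conditional mean zero. So do

$$U=\operatorname{tr}\big(\Omega_t(C_{t+1}-C_t)\big),\qquad U'=\operatorname{tr}\big(\Omega_t'(C_{t+1}-C_t)\big).$$

Refitting cannot increase (3), so

$$L_{t+1}\le\min\{L_t+U,\ \mathcal L(\Omega_t';C_t)+U'\}\le L_t+\tfrac12(U+U')-\tfrac12|U-U'|.\tag{16}$$

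We claim that

$$\mathbb E_tL_{t+1}\le L_t-\frac{\eta\lambda}{10}I_t.\tag{17}$$

If $I_t=0$, or if the chosen change gains at least $\lambda$, this follows from the first inequality in (16). Otherwise, by Lemma 2, the change has $|\alpha|\,\|v\|\|w\|/n\ge\lambda/5$, where $v$ and $w$ are columns $i$ and $j$ of $Y_t$. Now $U'-U=2\alpha\eta\,v^TH_tw/n$. The quantity $v^TH_tw$ is a linear combination of independent signs. Its squared coefficients sum to at least

$$\big\|\tfrac12(vw^T+wv^T)\big\|_F^2\ge\tfrac12\|v\|^2\|w\|^2.$$

By (10), $\mathbb E_t|v^TH_tw|\ge\frac12\|v\|\|w\|$. Thus $\frac12\mathbb E_t|U-U'|\ge\eta\lambda/10$, and (16) gives (17).

Next, $L_0\le p+\log\det C_0+\lambda p^2$ and $L_T\ge p+\log\det C_T$. Let the columns of $Z$ be an orthonormal basis for the column space of $Y_t$. Since $\|H_t\|_F=n$, (11) gives

$$\mathbb E_t\log\det C_{t+1}-\log\det C_t=\mathbb E_t\log\det(I+\eta Z^TH_tZ)\ge-\eta^2n^2.$$

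Summing (17), we obtain for every such $Y_0$

$$\frac1T\sum_{t=0}^{T-1}\mathbb EI_t\le\frac{10p^2}{\eta T}+\frac{10\eta n^2}{\lambda}.\tag{18}$$

This would bound the failure probability if $Y_0$ had the law of $Y$ and were independent of $t^*$ and the $H_t$. In the algorithm, instead, $Y_0=A^{-1}Y$ with $A=A_{t^*}$. Given $t^*$ and the $H_t$, the total variation distance between the laws of $A^{-1}Y$ and $Y$ equals that between the laws of $Y$ and $AY$. Whatever $\Sigma$ is,

$$\mathrm{KL}\big(\mathrm{law}(AY)\,\|\,\mathrm{law}(Y)\big)=\tfrac p2\big(\operatorname{tr}(A^TA)-n-\log\det(A^TA)\big).$$

The identity $A_{t+1}^TA_{t+1}=A_t^T(I+\eta H_t)A_t$ shows that $\mathbb E A^TA=I$. With (11), it also gives $\mathbb E\log\det(A^TA)\ge-T\eta^2n^2$. By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $\frac12\eta n\sqrt{pT}$.

The algorithm therefore fails with probability at most

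$$\frac{10p^2}{\eta T}+\frac{10\eta n^2}{\lambda}+\frac{\eta n\sqrt{pT}}2.$$

For the stated $\eta$ we have $30p^2/(\eta\delta)\le T\le31p^2/(\eta\delta)$, and each of the three terms is at most $\delta/3$. ∎

## References

[1] M. A. Efroymson, "Multiple regression analysis," in *Mathematical Methods for Digital Computers*. Wiley, 1960.

[2] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[3] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[4] X. Huo and X. Ni, "When do stepwise algorithms meet subset selection criteria?" *Ann. Statist.*, vol. 35, 2007.

[5] H. Hazimeh and R. Mazumder, "Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms," *Oper. Res.*, vol. 68, 2020.

[6] G. Marjanovic and A. O. Hero III, "$l_0$ sparse inverse covariance estimation," *IEEE Trans. Signal Process.*, vol. 63, 2015.

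[7] M. Nikolova, "Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer," *SIAM J. Imaging Sci.*, vol. 6, 2013.

[8] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: Optimality conditions and algorithms," *SIAM J. Optim.*, vol. 23, 2013.

[9] A. J. Miller, "The convergence of Efroymson's stepwise regression algorithm," *Amer. Statist.*, vol. 50, 1996.

[10] Z. Lu, "Iterative hard thresholding methods for $l_0$ regularized convex cone programming," *Math. Program.*, vol. 147, 2014.

[11] A. Patrascu and I. Necoara, "Iteration complexity analysis of random coordinate descent methods for $\ell_0$ regularized convex problems," arXiv:1403.6622, 2014.

[12] J. B. Orlin, A. P. Punnen, and A. S. Schulz, "Approximate local search in combinatorial optimization," *SIAM J. Comput.*, vol. 33, 2004.

[13] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Comput. System Sci.*, vol. 37, 1988.

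[14] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[15] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[16] O. Angel, S. Bubeck, Y. Peres, and F. Wei, "Local max-cut in smoothed polynomial time," in *Proc. STOC*, 2017.

[17] M. Etscheid and H. Röglin, "Smoothed analysis of local search for the maximum-cut problem," *ACM Trans. Algorithms*, vol. 13, 2017.

[18] X. Chen, C. Guo, E. V. Vlatakis-Gkaragkounis, M. Yannakakis, and X. Zhang, "Smoothed complexity of local max-cut and binary max-CSP," in *Proc. STOC*, 2020.

[19] L. Michel and A. Scott, "Superpolynomial smoothed complexity of 3-FLIP in local max-cut," arXiv preprint, 2023.

[20] I. Charon and O. Hudry, "The noising method: A new method for combinatorial optimization," *Oper. Res. Lett.*, vol. 14, 1993.

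[21] G. Elidan, M. Ninio, N. Friedman, and D. Schuurmans, "Data perturbation for escaping local maxima in learning," in *Proc. AAAI*, 2002.

[22] L. Devroye, G. Lugosi, and G. Neu, "Prediction by random-walk perturbation," in *Proc. COLT*, 2013.

[23] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[24] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, 1991.

[25] J. Šíma and P. Orponen, "Exponential transients in continuous-time Liapunov systems," *Theoret. Comput. Sci.*, vol. 306, 2003.
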